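\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{con}{Condition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tb}{\tilde\beta}

\title{\bf Sign recovery at the optimal sample size in log contrast models with measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional covariates are often recorded with multiplicative errors. For a fixed latent design with $p$ components, $s$ of them active, Tan, Xue, Yang and Zhan obtained sign consistency of their Eric Lasso when $n\gg s^4\log p$, assuming an eigenvalue bound on the active set and an irrepresentable condition. We construct an estimator, computed by $\lceil\sqrt n\,\rceil$ convex quadratic programs, that needs only $n\gtrsim s\log p+s^{3/2}$ under the same assumptions. The term $s^{3/2}$ disappears if the errors are Gaussian, if they are independent across components, or if each sample is measured twice. No restricted eigenvalue condition is used, and the latent design need not be random. For Gaussian errors of variance $\tau^2$, irrepresentable margin $\xi$ and coefficients of comparable size, a matching lower bound shows that the minimax sample size is of order $\tau^2(1+\tau^2)\xi^{-2}s\log p$, provided the response noise does not dominate. A refitting step attains the minimax sup-norm rate.
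\end{abstract}

\section{Introduction}

Sequencing experiments report relative abundances, and the standard way to regress an outcome on them is the log contrast model of \citet{AB84}. When the compositions are observed exactly, \citet{Lin14} showed that a Lasso with a zero-sum constraint recovers the signs of a sparse coefficient vector under two design conditions. The active columns must be nondegenerate, and an irrepresentable condition must hold at the true sign pattern. These conditions allow inactive taxa to be collinear with each other and with the active taxa.

In practice the abundances are distorted by multiplicative errors \citep{McL19}. \citet{Tan24} treated this problem under the same two conditions. Their Eric Lasso replaces the corrected Gram matrix by a positive semidefinite projection, following \citet{DZ17}. Their main theorem gives a sup-norm bound and sign consistency when $n\gg s^4\log p$. Without the zero-sum constraint, \citet{DZ17} need $n\gg s^2\log p$, under an irrepresentable condition that is uniform over sign patterns. The recent fixed-design guarantee of \citet{NZM26} is also at least quadratic in $s$.

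Other work uses different assumptions. \citet{LW12} and \citet{RZ17} bound the $l_1$ and $l_2$ errors of the nonconvex corrected Lasso at sample sizes of order $s\log p$, through restricted eigenvalues. \citet[Corollary 2]{LW17} add support and sup-norm guarantees for random designs, using both incoherence and restricted strong convexity. \citet{BRT17} obtain minimax rates under sensitivity conditions. \citet{SFT15} impose the irrepresentable condition on the noisy corrected matrix and prove sign consistency for fixed $p$. For compositions, \citet{SZZ22} study estimation from counts, \citet{ZW24} study inference by regression calibration, and \citet{LiW26} recover tree groups under a compatibility condition. The two conditions of \citet{Lin14} do not imply that any restricted eigenvalue, sensitivity or compatibility constant is positive (Remark 5). These results therefore leave open how many samples are needed in the setting of \citet{Tan24}.

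We answer this question, up to constants, for Gaussian errors. The same upper bound holds for errors that are independent across taxa and for replicated measurements. For all other sub-Gaussian errors we reduce $s^4\log p$ to $s\log p+s^{3/2}$. Our method, the paired Lasso, forms two copies of the design with uncorrelated errors and uses one as an instrument for the other. The resulting estimating equations are neither symmetric nor monotone. We prove that they have a solution with the correct signs, and that a proximal iteration started at zero reaches it in finitely many steps.

Section 2 defines the method. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. All proofs are in the supplementary materials.

\section{Methods}

\subsection{Preliminaries}

Let $U_{ij}$ be the latent proportions and $X_{ij}=\log U_{ij}$. The matrix $X\in\mathbb R^{n\times p}$ is deterministic, with rows $x_i$ and columns $X_j$, and $\Sigma=X^TX/n$. Write $H=\{v\in\mathbb R^p:\one^Tv=0\}$ for the space of contrasts. The model is
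\begin{equation}
y=X\beta^*+\epsilon,\qquad \beta^*\in H\setminus\{0\}.
\end{equation}
We observe proportions $O_{ij}\propto U_{ij}\exp(B_{ij})$ and put $Z_{ij}=\log O_{ij}$. Thus $Z$ equals $X+B$ up to the addition of a constant to each row.

A random vector $b$ is sub-Gaussian with parameter $\tau^2$ if $\E\exp(v^Tb)\le\exp(\tau^2\|v\|_2^2/2)$ for all $v$. The rows of $B$ are independent and identically distributed, with covariance $\Sigma_B$ and sub-Gaussian parameter $\tau^2>0$. The $\epsilon_i$ are sub-Gaussian with parameter $\sigma^2$, and are independent of each other and of all measurement errors.

Let $S$ be the support of $\beta^*$, and let $H_S$ be the contrasts supported on $S$. Put
\[
s=|S|,\qquad z=\sgn(\beta^*),\qquad \beta_{\min}=\min_{j\in S}|\beta^*_j|.
\]
For $v\in\mathbb R^n$ let $\|v\|_n=\|v\|_2/\sqrt n$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. We normalize the design by
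\begin{equation}\label{norm}
\max_{j,k}\|X_j-X_k\|_n\le2,
\end{equation}
which follows from the normalization $\max_j\|X_j\|_n\le1$ of \citet{Tan24}.

\subsection{The paired Lasso}

We build two designs $Z^+$ and $Z^-$ in one of three ways.
\begin{enumerate}
\item[(i)] If $\Sigma_B$ is known, draw $B_o$ with independent $N(0,\Sigma_B)$ rows and set $Z^\pm=Z\pm B_o$.
\item[(ii)] If an independent copy $B_o$ of $B$ is available, set $Z^\pm=Z\pm B_o$.
\item[(iii)] If every sample is measured twice with independent errors, let $Z^+$ and $Z^-$ be the two measurements.
\end{enumerate}
Cases (i) and (ii) are those considered by \citet{Tan24}. In every case $Z^\pm=X+B^\pm$ up to row constants. The pairs of rows $(b_i^+,b_i^-)$ are independent over $i$, each $b_i^\pm$ is sub-Gaussian with parameter $2\tau^2$, and
\begin{equation}\label{uncor}
\E\, b_i^+(b_i^-)^T=0.
\end{equation}

Let $\Gamma=(Z^+)^TZ^-/n$ and $\hat\rho=(Z^+)^Ty/n$. For $\lambda>0$ define
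\begin{align*}
\cP&=\{\beta\in H:\ \|\hat\rho-\Gamma\beta-\mu\one\|_\infty\le\lambda\text{ for some }\mu\in\mathbb R\},\\
F(\beta)&=\lambda\|\beta\|_1-\beta^T(\hat\rho-\Gamma\beta),\\
\|\beta\|_N^2&=\tau^2\|\beta\|_2^2+\|(Z^+-Z^-)\beta/2\|_n^2 .
\end{align*}
The function $F$ is nonnegative on $\cP$. Its zeros there are the solutions of the optimality equations of the compositional Lasso, with $(\Gamma,\hat\rho)$ in place of the unobserved moments. Starting from $\beta^{(0)}=0$, compute
\begin{equation}\label{iter}
\beta^{(t+1)}=\argmin_{\beta\in\cP}\ \bigl\{F(\beta)+2\|\beta-\beta^{(t)}\|_N^2\bigr\}.
\end{equation}
Each step is a strictly convex problem that can be written as a quadratic program with $O(p)$ variables and constraints, because
\begin{equation}\label{weak}
\beta^T\Gamma\beta=\|(Z^++Z^-)\beta/2\|_n^2-\|(Z^+-Z^-)\beta/2\|_n^2\ge-\|\beta\|_N^2 .
\end{equation}
The \emph{paired Lasso} is $\hat\beta=\beta^{(\lceil\sqrt n\,\rceil)}$. If $\hat S$ is its support, the \emph{refitted estimator} $\hat\beta^{\rm re}\in H_{\hat S}$ solves $u^T(\hat\rho-\Gamma\hat\beta^{\rm re})=0$ for all $u\in H_{\hat S}$. An estimator that is not uniquely defined by these rules is set to zero.

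\medskip\noindent\textbf{\emph{Remark 1}}:
Adding constants to the rows of $Z^\pm$ changes neither $\cP$ nor the values of $F$ and $\|\cdot\|_N$ on $H$. No reference taxon is chosen. The tuning parameters are $\lambda$ and $\tau$, and any valid sub-Gaussian bound may serve as $\tau$. The program has no constraint on the norm of $\beta$.

\medskip\noindent\textbf{\emph{Remark 2}}:
The ingredients have precedents. Replicates are classical instruments \citep{Car06}, and adding and subtracting noise is the device of data fission \citep{Lei25}. The set $\cP$ is a Dantzig constraint \citep{CT07}, used with instruments by \citet{GT11}. Minimizing $F$ on $\cP$ is the quadratic programming form of a complementarity problem \citep{CPS92}. Finite termination of proximal steps at sharp minima of convex functions was studied by \citet{Fer91}.

\section{Theoretical analysis}

\begin{con}\label{c1}
The matrix $\Sigma$ is positive definite on $H_S$.
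\end{con}

Let the columns of $Q\in\mathbb R^{p\times(s-1)}$ be a basis of $H_S$ with $Q^T\Sigma Q=I$, and put $A=QQ^T$. For $j\notin S$, let $g_j$ minimize $\|X_j-Xg\|_2$ over vectors $g$ supported on $S$ with $\one^Tg=1$. Explicitly, $g_j=e_l+A\Sigma(e_j-e_l)$ for any $l\in S$.

\begin{con}\label{c2}
For some $\xi\in(0,1]$, $\ \max_{j\notin S}|g_j^Tz|\le1-\xi$.
\end{con}

Condition \ref{c1} is implied by Condition 1 of \citet{Tan24}. Taking $l$ to be their reference component shows that Condition \ref{c2} is exactly their Condition 2. We fix any number
\[
\phi\ge\max(\|Az\|_\infty,\|A\|_2).
\]
Their constant $\phi$ equals $\|A\|_\infty$ and is an admissible choice. The next condition is optional and concerns only the errors.

\begin{con}\label{c3}
There is a constant $K_0$ such that, for every matrix $M$ of rank at most $s$ with $\|M\|_2\le1$,
\[
\pr\{|(b_i^-)^TMb_i^+|>K_0\tau^2\sqrt s\,\nu\}\le2e^{-\nu}\qquad(\nu\ge1,\ i\le n).
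\]
\end{con}

In case (iii), Condition \ref{c3} always holds with an absolute $K_0$. Indeed, given $b_i^+$ the form is sub-Gaussian with parameter $\tau^2\|Mb_i^+\|_2^2$, and $\|Mb_i^+\|_2\lesssim\tau(\sqrt s+\sqrt\nu)$ with probability $1-e^{-\nu}$. In cases (i) and (ii) it holds with an absolute $K_0$ whenever the rows of $B$ have the form $Cw$, where $\|C\|_2\le\tau$ and $w$ has independent coordinates with sub-Gaussian parameter one. The form is then a centered quadratic form in independent variables, with rank at most $s$ and norm at most $2\tau^2$, so the Hanson--Wright inequality applies \citep{RV13}. This covers all Gaussian errors and all errors that are independent across taxa.

For $\alpha\in(0,1/2]$ put $\theta=\tau\sqrt\phi$, $L=\log\{p(1+\theta)/\alpha\}$, $\eta=\sqrt{L/n}$, and
\[
\delta=(1+\theta)(\sigma+\tau\|\beta^*\|_2)\,\bar\eta,\qquad
\bar\eta=\begin{cases}\eta&\text{under Condition \ref{c3}},\\ \eta+\theta(1+\theta)s/n&\text{in general.}\end{cases}
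\]

\begin{theorem}[error bound and sign consistency]\label{t1}
Assume \eqref{norm}, Conditions \ref{c1} and \ref{c2}, and $n\ge L$. There is a constant $C_0$, absolute in general and depending only on $K_0$ under Condition \ref{c3}, such that if
\begin{equation}\label{lam}
C_0\,\delta/\xi\le\lambda\le\beta_{\min}/(2\phi),
\end{equation}
then with probability at least $1-\alpha$:
\begin{enumerate}
\item[(a)] $l_\infty$-loss: $\|\hat\beta-\beta^*\|_\infty\le3\phi\lambda/2$;
\item[(b)] sign consistency: $\sgn(\hat\beta)=\sgn(\beta^*)$;
\item[(c)] $l_\infty$-loss after refitting: $\|\hat\beta^{\rm re}-\beta^*\|_\infty\le C_0\sqrt\phi\,\delta$.
\end{enumerate}
\end{theorem}

For the lower bound, let $\mathcal C(\xi,a,R)$ be the set of pairs $(X,\beta^*)$ that satisfy \eqref{norm} and Conditions \ref{c1} and \ref{c2}, with $|S|=s$, $\|A\|_\infty\le32$, $\beta_{\min}\ge a$ and $\|\beta^*\|_2\le R$.

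\begin{theorem}[lower bounds]\label{t2}
Let $B$ have independent $N(0,\tau^2)$ entries and let $\epsilon_i\sim N(0,\sigma^2)$, with $\tau>0$ and $\sigma\ge0$ known. Let $s=4J+2$ for an integer $J\ge10$, and let $\min(n,p)\ge2s$, $a>0$ and $R\ge5a\sqrt s$. There are absolute constants $c,C>0$ such that every estimator $\check\beta$, randomized or not, satisfies
\[
\sup_{\mathcal C(\xi,a,R)}\pr\{\sgn(\check\beta)\ne\sgn(\beta^*)\}\ge1/2
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $n\le c\,\tau^2(1+\tau^2)\,\xi^{-2}s\log p$;
\item[(b)] $\xi\le1/2$, $\ n\ge C(1+\tau^2)^2\log p$, and $a\le c(1+\tau)(\sigma+\tau R)\sqrt{\log p/n}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{\emph{Remark 3}}:
Suppose that $\sigma,\tau,\phi,\xi^{-1}$ and $\|\beta^*\|_\infty$ are bounded, and take $\alpha=1/p$. The failure probability in Theorem 1 of \citet{Tan24} contains $p^2\exp\{-cn(s-1)^{-4}\varepsilon^2\}$ with $\varepsilon\lesssim\lambda$, so it is small only if $\lambda\gtrsim s^2\sqrt{\log p/n}$. The guarantees compare as follows.
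\begin{center}\small
\begin{tabular}{lll}\hline
&$l_\infty$-loss and required $\beta_{\min}$&required $n$ if $\beta_{\min}\asymp1$\\\hline
\citet{Tan24}&$s^2\sqrt{\log p/n}$&$s^4\log p$\\
Theorem \ref{t1}, same assumptions&$\sqrt{s\log p/n}+s^{3/2}/n$&$s\log p+s^{3/2}$\\
Theorem \ref{t1}, Condition \ref{c3}&$\sqrt{s\log p/n}$&$s\log p$\\\hline
\end{tabular}
\end{center}
Their constants also depend on absolute row sums of $\Sigma$ over $S$, and they require $\lambda\le\tau^2$. Neither restriction appears here. Their part (a) is printed without a condition on $\beta_{\min}$, but its proof applies Condition 2 to the estimated signs and so uses one. We state that condition for all parts.

\medskip\noindent\textbf{\emph{Remark 4}}:
In the setting of Theorem \ref{t2}, take $R=5a\sqrt s$, $\sigma\le\tau R$, $\tau\le p$, $\alpha=1/p$ and $n\ge L$. Theorem \ref{t1} with $\phi=32$ and $\lambda=a/64$ recovers the signs once
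\[
n\gtrsim\tau^2(1+\tau^2)\,\xi^{-2}s\log p .
\]
By Theorem \ref{t2}(a), this order is optimal jointly in $s,p,\tau$ and $\xi$. That lower bound holds even when $\sigma=0$ and the coefficients are arbitrarily large. For fixed $\xi\le1/2$, Theorem \ref{t2}(b) shows that the signal strength required in \eqref{lam} is also optimal. So is the rate in Theorem \ref{t1}(c), because a sup-norm error below $a/2$ yields the signs by thresholding. The factor $\|\beta^*\|_2$ already appears in the estimation lower bound of \citet{BRT17}.

\medskip\noindent\textbf{\emph{Remark 5}}:
The designs constructed for Theorem \ref{t2}(a) have a contrast $v$ with $Xv=0$, $\|v_{S^c}\|_1=1$ and $\|v_S\|_1=1+3\xi$. Their restricted eigenvalue, compatibility and sensitivity constants over the usual cones are therefore zero, and the uniform irrepresentable condition fails. Theorem \ref{t1} applies to them with $\phi=32$.

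\section{Discussion}

The two design conditions used for error-free compositions suffice for sign recovery from noisy compositions, and for Gaussian errors they do so at the minimax sample size. The zero-sum constraint costs no power of $s$. We do not know whether the term $s^{3/2}$ is necessary when there is a single measurement and Condition \ref{c3} fails. With the other parameters fixed, it is dominated by $s\log p$ when $s\lesssim\log^2p$. We also do not claim that the dependence on $\phi$ is optimal. The upper bounds concern the paired Lasso rather than the projected Eric Lasso. A data-driven choice of $\lambda$ and a numerical comparison of the two methods are left for future work.

\begin{thebibliography}{99}\small
\bibitem[Aitchison and Bacon-Shone(1984)]{AB84} Aitchison, J. and Bacon-Shone, J. (1984). Log contrast models for experiments with mixtures. \emph{Biometrika} 71.
\bibitem[Bai and Silverstein(2010)]{BS10} Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer.
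\bibitem[Belloni et al.(2017)]{BRT17} Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. \emph{J. R. Stat. Soc. B} 79.
\bibitem[Cand\`es and Tao(2007)]{CT07} Cand\`es, E. and Tao, T. (2007). The Dantzig selector. \emph{Ann. Statist.} 35.
\bibitem[Carroll et al.(2006)]{Car06} Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). \emph{Measurement Error in Nonlinear Models}. Chapman and Hall.
\bibitem[Cottle et al.(1992)]{CPS92} Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). \emph{The Linear Complementarity Problem}. Academic Press.
\bibitem[Datta and Zou(2017)]{DZ17} Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. \emph{Ann. Statist.} 45.
\bibitem[Ferris(1991)]{Fer91} Ferris, M. C. (1991). Finite termination of the proximal point algorithm. \emph{Math. Program.} 50.
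\bibitem[Gautier and Tsybakov(2011)]{GT11} Gautier, E. and Tsybakov, A. B. (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.
\bibitem[Leiner et al.(2025)]{Lei25} Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.
\bibitem[Li and Wang(2026)]{LiW26} Li, Z. and Wang, T. (2026). Tree-aggregated compositional regression under measurement error. arXiv:2605.15469.
\bibitem[Lin et al.(2014)]{Lin14} Lin, W., Shi, P., Feng, R. and Li, H. (2014). Variable selection in regression with compositional covariates. \emph{Biometrika} 101.
\bibitem[Loh and Wainwright(2012)]{LW12} Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40.
\bibitem[Loh and Wainwright(2017)]{LW17} Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45. Numbering as in arXiv:1412.5632.
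\bibitem[McLaren et al.(2019)]{McL19} McLaren, M. R., Willis, A. D. and Callahan, B. J. (2019). Consistent and correctable bias in metagenomic sequencing experiments. \emph{eLife} 8.
\bibitem[Nouraie et al.(2026)]{NZM26} Nouraie, M., Zhu, H. and Muller, S. (2026). 2D stability selection: design jittering to exclude correlated irrelevant variables. arXiv:2605.02205.
\bibitem[Pisier(1981)]{Pis81} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
\bibitem[Rudelson and Vershynin(2013)]{RV13} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\bibitem[Rudelson and Zhou(2017)]{RZ17} Rudelson, M. and Zhou, S. (2017). Errors-in-variables models with dependent measurements. \emph{Electron. J. Stat.} 11.
\bibitem[Shi et al.(2022)]{SZZ22} Shi, P., Zhou, Y. and Zhang, A. R. (2022). High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis. \emph{Biometrika} 109.
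\bibitem[S{\o}rensen et al.(2015)]{SFT15} S{\o}rensen, {\O}., Frigessi, A. and Thoresen, M. (2015). Measurement error in Lasso: impact and likelihood bias correction. \emph{Statist. Sinica} 25.
\bibitem[Tan et al.(2024)]{Tan24} Tan, W., Xue, L., Yang, S. and Zhan, X. (2024). High-dimensional log contrast models with measurement errors. arXiv:2407.15084.
\bibitem[Vershynin(2018)]{Ver18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wainwright(2009)]{Wai09} Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55.
\bibitem[Zhao and Wang(2024)]{ZW24} Zhao, H. and Wang, T. (2024). Debiased high-dimensional regression calibration for errors-in-variables log-contrast models. arXiv:2409.07568.
\end{thebibliography}

\clearpage
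\noindent{\LARGE Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{A\quad Proofs}

By Remark 1 we may take $Z^\pm=X+B^\pm$. The letter $K$ denotes constants that may change from line to line and depend at most on $K_0$. They never depend on $C_0$, which is chosen large at the end. We use the standard sub-Gaussian, Bernstein and net bounds of \citet[Chapters 2 and 4]{Ver18}.

Applying \eqref{norm} to $e_j-e_l\in H_S$ gives $\phi\ge1/2$. Until the proof of Theorem \ref{t2}, put
\[
R=\|\beta^*\|_2,\qquad m=R/\sqrt\phi,\qquad \varrho=\theta(1+\theta)\eta,\qquad \omega=\theta(1+\theta)\bar\eta .
\]
By \eqref{lam} we have $R\ge2\phi\lambda\sqrt s$, and therefore
\begin{equation}\label{small}
\varrho\le\omega,\qquad \omega m\le\lambda\xi/C_0,\qquad \omega\sqrt s\le1/C_0 .
\end{equation}

\emph{A dictionary.} For $j\notin S$ let $a_j=e_j-g_j\in H$. Then $A\Sigma a_j=0$. Since $XAX^T/n$ is an orthogonal projection, the formula for $g_j$ gives $\|Xa_j\|_n\le2$ and $\|a_j\|_2\le\sqrt2+2\sqrt\phi\le4\sqrt\phi$. Every $\Delta\in H$ has the $\Sigma$-orthogonal decomposition
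\begin{equation}\label{dec}
\Delta=A\Sigma\Delta+\sum_{j\notin S}\Delta_ja_j .
\end{equation}
Let $\|u\|_*^2=\|Xu\|_n^2+\|u\|_2^2/\phi$ and
\[
\cD=\{a_j/5:j\notin S\}\cup\{Ae_j/\sqrt{2\phi}:j\in S\}\cup\{Qe_l/\sqrt2:l<s\}.
\]
This set spans $H$ and has at most $2p$ elements, each with $\|\cdot\|_*\le1$. Let $\|u\|_\cD$ be the least $l_1$ norm of the coefficients in a representation of $u$ over $\cD$. In particular $\|Qw\|_\cD\le\sqrt{2s}\|w\|_2$. Call $u$ \emph{$k$-sparse} if it is a combination of at most $k$ elements of $\cD$.

\emph{The noise matrix.} To treat $y$ together with the design, append the columns $X\beta^*$, $0$ and $\epsilon$ to $X$, $B^+$ and $B^-$ respectively. Pad $A$, $Q$ and the vectors of $H$ with zeros. Define
\[
W=W'+W'',\qquad W'=\{X^TB^-+(B^+)^TX\}/n,\qquad W''=(B^+)^TB^-/n .
\]
On the first $p$ coordinates, $\Gamma=\Sigma+W$. When $\|Q^TWQ\|_2\le1/2$, put
\[
G=Q(I+Q^TWQ)^{-1}Q^T,\qquad T=W-WGW .
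\]
Direct multiplication gives
\begin{equation}\label{res}
\begin{gathered}
(I+AW)^{-1}=I-GW,\qquad (I+WA)^{-1}=I-WG,\\
T=W(I+AW)^{-1}=(I+WA)^{-1}W,\qquad GW=AT .
\end{gathered}
\end{equation}

Call $u\in H$ a \emph{standard left vector} if $\|Xu\|_n\le1$ and each $u^Tb_i^+$ is sub-Gaussian with parameter $2\theta^2$. Define \emph{standard right vectors} $v\in H\times\mathbb R$ in the same way, using $b_i^-$. A vector $u\in H$ with $\|Xu\|_n\le1$ and $\|u\|_2\le\sqrt\phi$ is standard on both sides. For fixed standard $u,v$ and any $\nu>0$, \eqref{uncor} and Bernstein's inequality give, with probability at least $1-6e^{-\nu}$,
\begin{equation}\label{bern}
|u^TW'v|\le K\theta\sqrt{\nu/n},\qquad |u^TW''v|\le K\theta^2\bigl(\sqrt{\nu/n}+\nu/n\bigr).
\end{equation}
The second bound does not use the conditions on $Xu$ and $Xv$. Both remain true if the sums defining $W$ run over a fixed subset of the rows.

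The first lemma is Maurey's sampling argument \citep{Pis81}.

\begin{lemma}\label{l1}
Let $\|\cdot\|$ be an inner product norm on $H$ that is at most one on $\cD$. Let $0<r\le d$ and $k=\lceil d^2/r^2\rceil$. If $|u^TMv|\le b\|u\|\|v\|$ for all $k$-sparse $u,v$, then $|u^TMv|\le2br^2$ whenever $\|u\|,\|v\|\le r$ and $\|u\|_\cD,\|v\|_\cD\le d$.
\end{lemma}

\begin{proof}
The vector $u$ is the mean of a random vector with values in $\{0\}\cup(\pm d\,\cD)$. The average $\bar u$ of $k$ independent copies is $k$-sparse, and $\E\|\bar u\|^2\le r^2+d^2/k\le2r^2$. Construct $\bar v$ independently in the same way, and use $u^TMv=\E\,\bar u^TM\bar v$.
\end{proof}

Note that $r\sqrt k\le\sqrt2d$. Since $\|\cdot\|\le\|\cdot\|_\cD$, we may always replace $r$ by $\min(r,d)$ when applying the lemma.

\begin{lemma}\label{l2}
With probability at least $1-\alpha/2$, for all $r,d>0$ and all $u,v\in H$ with $\|u\|_\cD,\|v\|_\cD\le d$,
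\begin{align}
|u^TW'v|&\le K\theta\eta rd&&\text{if }\|u\|_*,\|v\|_*\le r,\label{w1}\\
|u^TW''v|&\le K\theta^2(\eta rd+\eta^2d^2)&&\text{if }\|u\|_2,\|v\|_2\le\sqrt\phi\,r,\label{w2}\\
|u^TWv|&\le K(\varrho rd+\varrho^2d^2)&&\text{if }\|u\|_*,\|v\|_*\le r.\label{w3}
\end{align}
On the same event, $\|Q^TWu\|_2\le1/2$ for $u\in\cD$, and $\|u\|_N\le K\tau\|u\|_2$ for $u\in H_S\cup\cD$.
\end{lemma}

\begin{proof}
The $k$-sparse vectors lie in at most $(2p)^k$ subspaces of dimension at most $k$. Take a $1/4$-net of the unit sphere of each, in the relevant norm. The norm of a bilinear form on $k$-sparse vectors is then at most twice its maximum over
\begin{equation}\label{net}
(18p)^{2k}\le e^{6kL}
\end{equation}
pairs of net points. Apply \eqref{bern} with $\nu=KkL$ and sum the failure probabilities over $k\ge1$. Lemma \ref{l1}, with the norms $\|\cdot\|_*$ and $\|\cdot\|_2/\sqrt\phi$, gives \eqref{w1} and \eqref{w2}. Their sum gives \eqref{w3}. Taking $r=\sqrt2$ and $d=\sqrt{2s}$ in \eqref{w3} bounds $\|Q^TWu\|_2$, by \eqref{small}. The last claim follows from Bernstein's inequality for $\|(B^+-B^-)u\|_n^2$ over $\cD$ and over a net in $H_S$, because $n\ge\max(L,s-1)$.
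\end{proof}

The next lemma is the main probabilistic step. Bounding $WGW$ by Cauchy--Schwarz leaves a term of order $s/n$. Under Condition \ref{c3} we remove it by adding the rows one at a time. Martingale expansions of resolvents are standard \citep{BS10}. Here the rows are added in random order, which lets us handle a fixed design with arbitrary leverages.

\begin{lemma}\label{l3}
There is an event $\cE$ of probability at least $1-\alpha/4$, on which $\|Q^TWQ\|_2\le1/2$, such that for all fixed standard $u,v$ and all integers $1\le k\le\varrho^{-2}$,
\[
\pr\bigl(\cE,\ |u^TTv|>K\omega\sqrt k\bigr)\le e^{-10kL}.
\]
\end{lemma}

\begin{proof}
By \eqref{bern}, a net and \eqref{small}, the event $\cE_0=\{\|Q^TWQ\|_2\le1/2\}$ fails with probability at most $e^{-10L}$. In the same way, outside an event of probability $e^{-10kL}$,
\[
|u^TWv|\le K\varrho\sqrt k,\qquad \|Q^TW^Tu\|_2+\|Q^TWv\|_2\le K\varrho\sqrt{k+s/L}.
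\]
On $\cE_0$ these bounds give $|u^TTv|\le K(\varrho\sqrt k+\varrho^2s/L)$. Without Condition \ref{c3} we have $\omega=\varrho+\varrho^2s/L$, so the lemma holds with $\cE=\cE_0$. The same is true under Condition \ref{c3} if $\varrho s\le L$. For $kL\ge s$, the bound suffices for any $\cE\subset\cE_0$.

We may thus assume Condition \ref{c3}, $\varrho s>L$ and $\nu:=kL<s$. Then $n<\theta^2(1+\theta)^2s^2\le e^{4L}$.

\emph{Step 1: partial sums.} Relabel the rows by a uniform random permutation that is independent of the data. Here ``data'' means $(B^+,B^-,\epsilon)$ before relabeling. Let $\mathcal F_i$ be generated by the permutation and the errors in the first $i$ relabeled rows. Put
\[
E_i=\{(x_i+b_i^+)(x_i+b_i^-)^T-x_ix_i^T\}/n,\qquad W_i=E_1+\dots+E_i .
\]
Take $q=K\varrho\sqrt{s/L}$, so that $q^2L\le K/C_0^2$ and $q\le1/2$. By \eqref{bern}, nets and a union bound, the event
\[
\mathcal G=\bigl\{\|Q^TW_iQ\|_2,\ \|Q^TW_i^Tu\|_2,\ \|Q^TW_iv\|_2\le q\ \text{ for all }i\le n\bigr\}
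\]
fails with probability at most $e^{-20s}\le e^{-20\nu}$.

Let $G_i=Q(I+Q^TW_{i-1}Q)^{-1}Q^T$ if $\|Q^TW_{i-1}Q\|_2\le1/2$, and let $G_i=0$ otherwise. Let $u_i=u-G_i^TW_{i-1}^Tu$ if $\|Q^TW_{i-1}^Tu\|_2\le q$, and let $u_i=u$ otherwise. Let $v_i=v-G_iW_{i-1}v$ if $\|Q^TW_{i-1}v\|_2\le q$, and let $v_i=v$ otherwise. These objects depend only on the first $i-1$ relabeled rows. Both $u_i-u$ and $v_i-v$ have the form $Qw$ with $\|w\|_2\le2q$. Suppressing the index $i$, write
\begin{gather*}
\ell_1=x_i^Tu_i,\qquad \ell_2=(b_i^+)^Tu_i,\qquad r_1=x_i^Tv_i,\qquad r_2=(b_i^-)^Tv_i,\\
\begin{pmatrix}\kappa_0&\kappa_1\\ \kappa_2&\kappa_3\end{pmatrix}=\frac1n\,(x_i,b_i^-)^TG_i\,(x_i,b_i^+).
\end{gather*}
Given $\mathcal F_{i-1}$, the numbers $\ell_1,r_1,\kappa_0$ are fixed, while $\ell_2$ and $r_2$ are uncorrelated and sub-Gaussian with parameter $K\theta^2$. Also
\begin{equation}\label{frame}
\sum_iQ^Tx_ix_i^TQ=nI,
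\end{equation}
so $\|Q^Tx_i\|_2^2\le n$ and $|\kappa_0|\le2$.

\emph{Step 2: a good ordering.} Condition on the data and on the first $i-1$ values of the permutation. The next row is uniform among the remaining $n-i+1$. By \eqref{frame},
\[
\E\Bigl[\frac1n\sum_i\bigl(\{x_i^T(u_i-u)\}^2+\{x_i^T(v_i-v)\}^2\bigr)\Bigm|\text{data}\Bigr]
\le\sum_i\frac{8q^2}{n-i+1}\le40q^2L\le\frac14 .
\]
Hence $\mathcal A=\{\sum_i\ell_1^2\le4n,\ \sum_ir_1^2\le4n\}$ has conditional probability at least $3/4$, whatever the data.

The matrix $G_i$ has rank below $s$ and norm at most $2\phi$. Apply sub-Gaussian tails and Condition \ref{c3} given $\mathcal F_{i-1}$, and recall $n\le e^{4L}$. The event $\mathcal B$ that
\begin{equation}\label{kap}
|\kappa_1|+|\kappa_2|\le K\theta\sqrt L\,\|Q^Tx_i\|_2/n,\qquad |\kappa_3|\le K\theta^2\sqrt s\,L/n\qquad\text{for all }i
\end{equation}
then fails with probability at most $e^{-10L}$. It does not involve $u$, $v$ or $k$. Define
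\[
\cE=\cE_0\cap\{\pr(\mathcal B^c\mid\text{data})\le1/4\}.
\]
By Markov's inequality, $\pr(\cE^c)\le5e^{-10L}\le\alpha/4$. On $\cE$ we have $\pr(\mathcal A\cap\mathcal B\mid\text{data})\ge1/2$. Since $T$ does not depend on the ordering, for every $b>0$,
\begin{equation}\label{order}
\pr(\cE,\ |u^TTv|>b)\le2\pr(\mathcal A\cap\mathcal B,\ |u^TTv|>b).
\end{equation}

\emph{Step 3: increments.} Work on $\mathcal G\cap\mathcal B$. There $|\kappa_1|,|\kappa_2|,|\kappa_3|\le K/C_0$. Put $T_i=W_i(I+AW_i)^{-1}$, so that $T_0=0$ and $T_n=T$. We have
\[
T_i-T_{i-1}=(I+W_{i-1}A)^{-1}E_i(I+AW_i)^{-1},\qquad I+AW_i=(I+AW_{i-1})(I+G_iE_i).
\]
Thus $u^T(T_i-T_{i-1})v=u_i^TE_i(I+G_iE_i)^{-1}v_i$. The factorization
$E_i=n^{-1}(x_i,b_i^+)\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)(x_i,b_i^-)^T$
reduces this to a $2\times2$ inverse:
\begin{align*}
n\,u^T(T_i-T_{i-1})v&=(\ell_1,\ell_2)\begin{pmatrix}\kappa_0-1&1+\kappa_1\\1+\kappa_2&\kappa_3\end{pmatrix}^{-1}\binom{r_1}{r_2}\\
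&=\frac{(1+\kappa_1)\ell_1r_2+(1+\kappa_2)\ell_2r_1+(1-\kappa_0)\ell_2r_2-\kappa_3\ell_1r_1}{(1+\kappa_1)(1+\kappa_2)+(1-\kappa_0)\kappa_3}.
\end{align*}
Write the last expression as $M_i+Y_i$, where $M_i=\ell_1r_2+\ell_2r_1+(1-\kappa_0)\ell_2r_2$. Then
\[
|Y_i|\le K|\kappa_3|(|\ell_1|+|\ell_2|)(|r_1|+|r_2|)+K(|\kappa_1|+|\kappa_2|)(|\ell_1r_2|+|\ell_2r_1|+|\ell_2r_2|).
\]

\emph{Step 4: summation.} The three terms of $M_i$ are martingale differences, defined on the whole probability space. The first two are conditionally sub-Gaussian, with predictable parameters that sum to at most $Kn\theta^2$ on $\mathcal A$. The third is conditionally sub-exponential with scale $K\theta^2$, as are $\ell_2^2$ and $r_2^2$. We have $\nu<s\le2n$ and $n\le e^{4\nu}$. The usual exponential supermartingale bounds therefore show that on $\mathcal A$, outside an event of probability $e^{-20\nu}$,
\[
\Bigl|\frac1n\sum_iM_i\Bigr|\le K\varrho\sqrt k,\qquad \frac1n\sum_i(\ell_2^2+r_2^2)\le K\theta^2,\qquad \max_i(|\ell_2|+|r_2|)\le K\theta\sqrt\nu .
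\]
If $\mathcal G\cap\mathcal B$ also holds, then \eqref{kap}, \eqref{frame} and Cauchy--Schwarz give
\begin{align*}
\frac1n\sum_i|Y_i|&\le K\frac{\theta^2\sqrt s\,L}{n}(1+\theta)^2+K\frac{\theta^2\sqrt{L\nu}}{n}\cdot\frac1n\sum_i\|Q^Tx_i\|_2(|\ell_1|+|r_1|+|\ell_2|)\\
&\le K\varrho^2\sqrt s+K\theta^2(1+\theta)\eta^2\sqrt{ks}\ \le\ K\varrho\sqrt k .
\end{align*}
The last step uses $\varrho\sqrt s\le1$. So for $b=K\varrho\sqrt k$, the right side of \eqref{order} is at most $4e^{-20\nu}\le e^{-10kL}$.
\end{proof}

\subsection*{Proof of Theorem 1}

Let $V=\sigma+\tau R$ and $\beta^\circ=\beta^*-\lambda Az$. We have $\|\beta^\circ\|_2\le3R/2$ and
$\|X(\beta^*-\beta^\circ)\|_n\le\lambda\sqrt{\phi s}\le V/\theta$. Hence $(-\beta^\circ,1)$ and $(-\beta^*,1)$, multiplied by $\theta/(2V)$, are standard right vectors. Let $\zeta$ and $\zeta^*$ be the first $p$ coordinates of $T(-\beta^\circ,1)$ and $T(-\beta^*,1)$.

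Apply Lemma \ref{l3} to these two right vectors with $u\in\cD$ and $k=1$, and also to the net pairs counted in \eqref{net}. The added failure probability is at most $4pe^{-10L}+\sum_{k\ge1}e^{-4kL}\le\alpha/4$. Thus, with probability at least $1-\alpha$, the event $\cE$ and the conclusions of Lemma \ref{l2} hold together with
\begin{align}
|u^T\zeta|+|u^T\zeta^*|&\le K\delta&&(u\in\cD),\label{score}\\
|u^TTv|&\le K\omega\sqrt k\,\|u\|_*\|v\|_*&&(u,v\ k\text{-sparse},\ k\le\varrho^{-2}).\label{Tk}
\end{align}
The rest of the proof is deterministic.

\subsection*{Part I: a solution with the correct signs}

This is a primal-dual witness construction \citep{Wai09,Lin14}. Put $\tb=\beta^\circ+A\zeta\in H_S$. By \eqref{score}, $\|A\zeta\|_\infty\le K\sqrt\phi\,\delta\le\phi\lambda/2$. Therefore
\begin{equation}\label{wit}
\|\tb-\beta^*\|_\infty\le3\phi\lambda/2,\quad \sgn(\tb)=z,\quad \min_{j\in S}|\tb_j|\ge\phi\lambda/2,\quad \|\tb\|_N\le K\tau R=K\theta m .
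\end{equation}
By \eqref{res}, $\hat\rho-\Gamma\beta^\circ=\lambda\Sigma Az+(I+WA)\zeta$. Subtracting $\Gamma A\zeta$ gives
\[
\hat\rho-\Gamma\tb=\Sigma A(\lambda z-\zeta)+\zeta .
\]
The inner product of this vector with $u\in H_S$ is $\lambda u^Tz$, and its inner product with $a_j$ is $a_j^T\zeta$. It can therefore be written as $\lambda\tilde w+\tilde\mu\one$, where
\begin{equation}\label{dual}
\tilde w_S=z_S,\qquad |\tilde w_j|=|g_j^Tz+a_j^T\zeta/\lambda|\le1-\xi+K\delta/\lambda\le1-\xi/2\quad(j\notin S).
\end{equation}
In particular $\tb\in\cP$.

The same calculation with $\beta^*$ in place of $\beta^\circ$ shows that $\beta^*+A\zeta^*$ solves the refitting equations on $S$. The solution is unique because $Q^T\Gamma Q=I+Q^TWQ$ is invertible, and $\|A\zeta^*\|_\infty\le K\sqrt\phi\,\delta$. All three claims of the theorem will thus follow from $\hat\beta=\tb$.

\subsection*{Part II: control of negative curvature on $\cP$}

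For $\beta\in\cP$ define
\[
\Delta=\beta-\tb,\qquad D=\lambda(\|\beta\|_1-\tilde w^T\beta)+\tb^T\Gamma\Delta,\qquad d=\frac{10D}{\lambda\xi}.
\]
We prove that
\begin{align}
D&\ge8\eta\|\tb\|_N\|\Delta\|_N,\label{sharp}\\
\Delta^T\Gamma\Delta&\ge-D/4\qquad\text{if }\|\Delta\|_N\le2\|\tb\|_N.\label{curv}
\end{align}

Let $h=A\Sigma\Delta$, $v=\Delta-h$ and $f=A\Gamma\Delta$. By \eqref{dec} and \eqref{dual}, the first term of $D$ is at least $\lambda\xi\|\Delta_{S^c}\|_1/2\ge\lambda\xi\|v\|_\cD/10$. For the second term, write $\hat\rho-\Gamma\beta=\lambda w+\mu\one$ with $\|w\|_\infty\le1$. Then $\Gamma\Delta$ equals $\lambda(\tilde w-w)$ up to a multiple of $\one$, so $f=\lambda A(z-w)$. By \eqref{wit},
\[
\tb^T\Gamma\Delta=\lambda\sum_{j\in S}|\tb_j|\,|z_j-w_j|\ge\frac{\phi\lambda^2}{2}\|(z-w)_S\|_1\ge\frac\lambda4\|f\|_\cD .
\]
Consequently
\begin{equation}\label{atom}
\|v\|_\cD+\|f\|_\cD\le d .
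\end{equation}

Since $v+f=(I+AW)\Delta$, we have $\Delta=(I-GW)(v+f)$. For $u\in\cD$, Lemma \ref{l2} gives $\|GWu\|_2\le\sqrt\phi$ and hence $\|(I-GW)u\|_N\le K\theta$. Thus $\|\Delta\|_N\le K\theta d$. Using \eqref{lam},
\[
D\ge\frac{\lambda\xi}{K\theta}\|\Delta\|_N\ge\frac{C_0}{K}\,\eta\,\tau R\,\|\Delta\|_N .
\]
With \eqref{wit}, this proves \eqref{sharp}.

Now let $\|\Delta\|_N\le2\|\tb\|_N$, so that $\|\Delta\|_N\le K\theta m$ and $\|\Delta\|_2\le K\sqrt\phi\,m$. If $D\ge4\|\Delta\|_N^2$, then \eqref{curv} follows from \eqref{weak}. We may therefore assume $0<D\le K\theta^2m^2$. Put $\chi=\|X\Delta\|_n$. Then $\|Xh\|_n\le\chi$, $\|\Delta\|_*\le\chi+Km$ and $\|\Delta\|_\cD\le d+\sqrt{2s}\,\chi$. By \eqref{w1} and \eqref{w2},
\[
|\Delta^TW\Delta|\le K\bigl\{\theta\eta\chi d+\theta\eta\sqrt s\,\chi^2+\varrho md+\varrho\sqrt s\,m\chi+\theta^2\eta^2(d^2+s\chi^2)\bigr\}.
\]
The first term is at most $\chi^2/4+K\theta^2\eta^2d^2$. By \eqref{small} we have $\varrho\sqrt s\le1/C_0$, $\varrho md\le10D/C_0$, and
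\[
\theta^2\eta^2d^2\le KD\Bigl(\frac{\theta^2\eta m}{\lambda\xi}\Bigr)^2\le\frac{KD}{C_0^2}.
\]
For large $C_0$ we obtain
\[
\Delta^T\Gamma\Delta=\chi^2+\Delta^TW\Delta\ge\chi^2/2-m^2/8-D/8 .
\]
This proves \eqref{curv} if $\chi\ge m$ or $D\ge m^2$.

It remains to treat $\chi<m$ and $D<m^2$. Here \eqref{small} gives $\varrho d\le10m/C_0$. Apply \eqref{w3} to $mQw'$ and $\Delta$, where $\|w'\|_2=1$. Both vectors have $\|\cdot\|_*\le Km$ and $\|\cdot\|_\cD\le d+\sqrt{2s}\,m\le m/\varrho$. This yields $\|Q^TW\Delta\|_2\le Km$. Since $f=h+AW\Delta$ and $\|h\|_*\le\sqrt2m$, it follows that $\|v\pm f\|_*\le Km$.

By \eqref{res}, $W\Delta=T(v+f)$ and $h=f-AT(v+f)$. Therefore
\[
v^T\Gamma\Delta=\|Xv\|_n^2+v^TT(v+f),\qquad h^T\Gamma\Delta=h^T\Sigma f=\|Xf\|_n^2-f^TT(v+f).
\]
Adding these gives the exact identity
\[
\Delta^T\Gamma\Delta=\|Xv\|_n^2+\|Xf\|_n^2+(v-f)^TT(v+f).
\]
Use Lemma \ref{l1} with \eqref{atom} and $r=\min(Km,d)$, where $K\ge1$. Its integer $k$ satisfies $\varrho^2k\le\varrho^2(1+d^2/m^2)\le1$, so \eqref{Tk} applies. We get
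\[
|(v-f)^TT(v+f)|\le K\omega md\le KD/C_0\le D/4,
\]
which completes the proof of \eqref{curv}.

\subsection*{Part III: finite termination}

Let $\Delta_t=\beta^{(t)}-\tb$, and suppose that $\|\Delta_t\|_N\le\|\tb\|_N$. This holds at $t=0$. Take $\beta=\beta^{(t+1)}$ in Part II. Since $\tb\in\cP$, the first-order condition for \eqref{iter} gives
\[
\Delta^T\{(\Gamma+\Gamma^T)\beta-\hat\rho\}+\lambda(\|\beta\|_1-\|\tb\|_1)+4\langle\Delta-\Delta_t,\Delta\rangle_N\le0 .
\]
Substitute $\Delta^T(\Gamma\beta-\hat\rho)=\Delta^T\Gamma\Delta-\lambda\tilde w^T\Delta$ and $\|\tb\|_1=\tilde w^T\tb$. By Cauchy--Schwarz,
\[
2\Delta^T\Gamma\Delta+D+4\|\Delta\|_N^2\le4\|\Delta\|_N\|\Delta_t\|_N .
\]
By \eqref{weak} and $D\ge0$, this implies $\|\Delta\|_N\le2\|\Delta_t\|_N$. Hence \eqref{curv} applies. Together with \eqref{sharp} it gives $2\Delta^T\Gamma\Delta+D\ge4\eta\|\tb\|_N\|\Delta\|_N$. Therefore
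\[
\|\Delta_{t+1}\|_N\le\max\bigl(0,\ \|\Delta_t\|_N-\eta\|\tb\|_N\bigr).
\]
By induction, $\Delta_t=0$ for all $t\ge1/\eta$. Since $1/\eta\le\sqrt n$, we conclude that $\hat\beta=\tb$. \qed

\subsection*{Proof of Theorem 2}

\begin{lemma}\label{l4}
Let $w$ be a uniform sign and let $N_1,N_2$ be standard normal, all independent. If $|\gamma|\tau\le1$, the Kullback--Leibler divergence of the law of $(w+\tau N_1,\gamma w+N_2)$ from that of $(w+\tau N_1,N_2)$ is at most $6\gamma^2/(1+\tau^2)$.
\end{lemma}

\begin{proof}
Let $Y=w+\tau N_1$ and $\bar w=\E(w\mid Y)=\tanh(Y/\tau^2)$. Then
\[
\E\bar w^2\le\min\{1,(1+\tau^2)/\tau^4\}\le4/(1+\tau^2).
\]
Let $w,w'$ be independent draws from the conditional law given $Y$. Under the second law, the likelihood ratio has second moment
$\E\exp(\gamma^2ww')=\cosh\gamma^2+(\E\bar w^2)\sinh\gamma^2$.
The divergence is at most the logarithm of this quantity, and hence at most $\min(\gamma^2,\gamma^4)+\gamma^2\E\bar w^2$. Finally, $\min(1,\gamma^2)\le\min(1,\tau^{-2})\le2/(1+\tau^2)$.
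\end{proof}

The model and the class $\mathcal C$ are unchanged when constants are added to the rows of $X$. We may therefore specify any real matrix $X$ and take $U_{ij}\propto\exp X_{ij}$. We give the estimator $X+B$, which determines $Z$.

Hypothesis $j\in\{s,\dots,p\}$ has support $S=\{1,\dots,s-1,j\}$ and a prior on $X$. Let $P_j$ be the resulting law of the data. For any law $P_0$, Fano's inequality bounds the average error in identifying $j$ from below by
\[
1-\frac{\max_j\mathrm{KL}(P_j,P_0)+\log2}{\log(p-s+1)} .
\]
Since $p-s+1\ge\max(43,\sqrt p)$, this is at least $0.6$ if all the divergences are at most $0.1\log p$.

Put $n_1=\lceil n/2\rceil$ and $\kappa=n_1/n\in[1/2,2/3]$. A \emph{sign vector} has independent uniform signs in its first $n_1$ entries and zeros elsewhere. All deterministic columns below are supported on the last $n-n_1\ge s$ rows.

In both constructions $X_S=X^0(I+E)$, where $(X^0)^TX^0=n\kappa I$, $\one^TE=0$ and $E^2=0$. Then Condition \ref{c1} holds and $A_{SS}=\kappa^{-1}(I-E)(I-\one\one^T/s)(I-E)^T$. Thus
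\begin{equation}\label{Abd}
\|A\|_\infty\le4(1+\|E\|_\infty)(1+\|E^T\|_\infty).
\end{equation}

\emph{Case (a).} In $\mathbb R^{s-1}$, let $u$ consist of $J$ copies of $(2,-2,-1,1)/\sqrt{10J}$ followed by $0$. On $S$, let $\beta^0$ consist of $J$ copies of $(2a,-2a,4a,-4a)$ followed by $(-2a,2a)$. Pad both with zeros as needed, and let $z=\sgn(\beta^0)$. Then
\[
\|u\|_2=1,\qquad \one^Tu=u^T\beta^0=0,\qquad u^Tz=\|u\|_1/3=\sqrt{2J/5}.
\]
Put $t=\xi/(u^Tz)\le1/2$. Fix $M\in\mathbb R^{n\times(s-1)}$ and $r\in\mathbb R^n$ with $M^TM=n\kappa(I-uu^T)$, $M^Tr=0$ and $\|r\|_n^2=\kappa$. With a sign vector $w$, set
\begin{gather*}
(X_1,\dots,X_{s-1})=M+wu^T,\qquad X_j=r+tw,\qquad X_k=r\quad(k\notin S),\\
\beta^*=\beta^0-2atu .
\end{gather*}
All columns have $\|\cdot\|_n\le1$. Here $X^0=(M+wu^T,r)$ and $E=tue_j^T$. We have $\|E\|_\infty=\xi/J$ and $\|E^T\|_\infty=3\xi$, so \eqref{Abd} gives $\|A\|_\infty\le32$. The vector $\beta^*$ is a contrast with signs $z$, and its nonzero entries have magnitudes in $[a,5a]$.

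Since $Mu=0$, we have $Xu=w$ and $X_k=X(e_j-tu)$ for $k\notin S$. Hence $g_k=e_j-tu$ and $g_k^Tz=1-\xi$. Every realization therefore lies in $\mathcal C(\xi,a,R)$. The contrast in Remark 5 is $e_k-g_k$.

The mean response $X\beta^*=X^0\beta^0_S$ depends on neither $w$ nor $j$. Let $P_0$ be the law obtained by deleting $tw$ from the observed column $j$. It does not depend on $j$. Under $P_j$, the vector $w$ enters the data only through
\[
(X+B)u=w+Bu\qquad\text{and}\qquad (X_j+B_j-r)/\tau=(t/\tau)w+B_j/\tau .
\]
The remaining orthogonal coordinates are independent of these and have the same law under $P_0$. Lemma \ref{l4}, applied to each of the first $n_1$ rows, gives
\[
\mathrm{KL}(P_j,P_0)\le\frac{6nt^2}{\tau^2(1+\tau^2)}=\frac{15n\xi^2}{J\tau^2(1+\tau^2)}\le75c\log p .
\]
Fano's inequality proves (a) for small $c$.

\emph{Case (b).} Let $X^0_1,\dots,X^0_{s-1}$ be deterministic orthogonal columns with $\|\cdot\|_n^2=\kappa$. For $k\ge s$, let $X_k=w_k$ be independent sign vectors, and put $X^0_j=w_j$. Take $\beta_1^*=-\beta_2^*=R/2$ and $\beta_j^*=-\beta_3^*=a$. Give the other $s-4$ active coordinates the values $a$ and $-a$ alternately. Set
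\[
E=-t(e_j-e_3)e_1^T,\qquad t=\begin{cases}0&\text{if }\sigma\ge\tau R/2,\\2a/R&\text{otherwise.}\end{cases}
\]
As $t\le1/10$, all columns have $\|\cdot\|_n\le1$, and \eqref{Abd} gives $\|A\|_\infty\le32$. For $k\notin S$ let $c_k=w_k^Tw_j/n_1$. In the coordinates of $S$,
\[
g_k=(I-E)\{c_ke_j+(1-c_k)\one/s\},\qquad g_k^Tz=c_k+2t(1-c_k)/s .
\]
By Hoeffding's inequality, $\max_k|c_k|\le1/4$ except with probability $2pe^{-n_1/32}\le0.1$, for large $C$. Outside that event, $(X,\beta^*)\in\mathcal C(\xi,a,R)$.

If $t=0$, the hypothesis affects the data only through the term $aw_j$ in $y$. Otherwise $w_j$ cancels from $y$, and the hypothesis affects only the term $-tw_j$ in the first column. Let $P_0$ be the law with that term deleted. Since $w_j$ is otherwise seen only through $w_j+B_j$, Lemma \ref{l4} applies with
\[
|\gamma|=\min\Bigl(\frac a\sigma,\frac{2a}{\tau R}\Bigr)\le\frac{3a}{\sigma+\tau R}\le3c(1+\tau)\sqrt{\frac{\log p}{n}} .
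\]
The lower bound on $n$ ensures $|\gamma|\tau\le1$. Hence $\mathrm{KL}(P_j,P_0)\le108c^2\log p$. For small $c$, the worst-case error over $\mathcal C(\xi,a,R)$ is at least $0.6-0.1=1/2$. \qed

\end{document}
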